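# Phase transitions and departure statistics of critically loaded exclusive queues: reversed BRAVO and giant oscillating cumulants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A queue whose customers occupy space and walk to the server is a driven lattice gas of fluctuating length. We study its departures in continuous time as the size $K$ of the waiting space tends to infinity. The service rate is at least half the hopping rate, and the input is any Markovian arrival process with index of dispersion $v>0$. We find a sharp threshold $b$, equal to $3/2$ (or to $1/2$ at the borderline service rate). At critical load, the limiting Fano factor of the departures is smaller than $v$ if and only if $v>b$. In that case we obtain the scaling limits of all cumulants. For $v<b$ the BRAVO effect (Balancing Reduces Asymptotic Variance of Outputs) is reversed: at suitable overloads of order $(\log K)/K$, the Fano factor grows like $(K/\log K)^{b/v-1}$. There the higher cumulants are asymptotically given by derivatives of Legendre polynomials, and the $k$th cumulant changes sign at least $k-2$ times as the load varies.

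## 1. Introduction

The fluctuations of the current through a driven system carry information about its phases. For queues the best known instance is the BRAVO effect of Nazarathy and Weiss [1]. The Fano factor (variance over mean) of the departures from a large $M/M/1/K$ queue drops from $1$ to $2/3$ at critical load. Similar reductions hold for $GI/G/1$ and many-server queues [2–4], and simulations show one for $GI/G/1/K$ [5]. The factor $2/3$ also appears on the coexistence line of the totally asymmetric exclusion process (TASEP), where the $k$th cumulant was found to scale as the $(k-2)$th power of the system size [6,7].

Bruderer [8] computed the first three departure cumulants of the $M/M/1/K$ queue and found that the second and third oscillate with the load near the transition. He conjectured that higher cumulants oscillate too. He also suggested that this generalized BRAVO effect extends to other queues and boundary-driven systems.

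The model which joins these two classes, and which motivates [8], is the exclusive queueing process (EQP) [9,10]. Its customers approach the server by TASEP dynamics. For Poisson arrivals its steady state is known exactly [9]. Simulations of discrete-time versions show anomalous, non-universal growth of the queue at critical load [11]. We are not aware of earlier results on the higher departure cumulants of the EQP.

In this paper we determine these cumulants near critical load, for Markovian arrivals and for service fast enough that walking is the bottleneck. The outcome depends on the variability of the input. Irregular arrivals give a reduced variance and a continuous family of scaling functions. Regular arrivals give a first-order transition just above critical load. There the cumulants oscillate, as conjectured, but the variance diverges with $K$. The more regular the arrivals, the larger the exponent of this divergence.

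The cause is a finite-size effect [12,13]: the capacity of a line of length $L$ exceeds its limiting value by a term of order $1/L$. A slight overload can therefore be carried by a short queue but not by a long one. If the arrival noise is weak, the system switches slowly between the two.

The limiting form of the cumulants in that case is the known one for two-state switching [14,15]. Oscillations of high cumulants have also been explained in general terms by complex singularities [16]. Our task is to derive the statistics from the particle system. The main step is a pathwise law for the outflow that holds from every initial configuration, and it needs no formula for the steady state of the queue. It uses comparison with wedge profiles, as in [17], and published fluctuation bounds for the TASEP [18–20]. We then apply Lyapunov functions in the manner of Lamperti [21].

## 2. Characterizing exclusive queues

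The waiting space consists of the sites $1,\dots,K$, each holding at most one customer. Let $L$ be the position of the last customer, with $L=0$ for the empty queue.

- A customer at site $y+1$ moves to site $y$ at rate $1$ if that site is vacant.
- A customer at site $1$ departs at rate $\mu$. **We assume $\mu\ge 1/2$ throughout.**
- An arriving customer is placed at site $L+1$ if $L<K$, and is lost otherwise.

Arrivals form a Markovian arrival process. That is, they occur singly at marked transitions of a fixed, finite, irreducible Markov chain, called the phase. Poisson processes and phase-type renewal processes are examples. We set the mean arrival rate $\lambda$ by changing the speed of this chain.

Let $A_t$ count the arrivals. The index of dispersion $v=\lim_{t\to\infty}\operatorname{Var}A_t/\mathbb EA_t$ does not depend on the speed, and we assume $v>0$. Solving the Poisson equation of the phase gives a bounded function $\alpha_t$ of the phase such that

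$$M_t=A_t-\lambda t+\alpha_t-\alpha_0 \tag{1}$$

is a martingale with bounded jumps. It satisfies $\mathbb EM_t^2=v\lambda t+O(1)$ and $\mathbb E\sup_{u\le t}|M_u|^r\le C_r(1+t)^{r/2}$.

### 2.1. Counting statistics

Let $Q_t$ count the departures. The empty queue with a fixed phase, denoted by $o$, can be reached from every state, so the steady state is unique. Multiply the off-diagonal entries of the generator that correspond to departures by $e^\xi$, and let $\omega(\xi)$ be the eigenvalue branch with $\omega(0)=0$. The reduced cumulants are $c_k=\omega^{(k)}(0)$. They are the growth rates of the cumulants of $Q_t$, and the Fano factor is $c_2/c_1$.

The critical arrival rate is $1/4$. We write the utilization as

$$\rho=4\lambda=e^{v\theta},\qquad \theta=a/K. \tag{2}$$

### 2.2. Capacity of a saturated queue

In the *saturated queue of length $\ell$*, all sites $y\ge\ell$ are kept occupied. This is the open TASEP on $\ell-1$ sites with entry rate $1$ and exit rate $\mu$.

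Its stationary weights are $\langle 0|X_{\ell-1}\cdots X_1|V\rangle$ [13]. Here $X=1+S$ at occupied sites and $X=1+S^{\mathsf T}$ at vacant sites, with $S=\sum_{n\ge0}|n\rangle\langle n+1|$ and $V_n=(1/\mu-1)^n$. The total weights $Z_n$ for $n$ sites satisfy

$$\sum_{n\ge0}Z_nz^n=\frac1{(1-u)(1-u/\mu)},\qquad u=\frac{1-\sqrt{1-4z}}2 .$$

Expanding at $z=1/4$ gives $Z_n=C\,4^nn^{-b}(1+C'/n+O(n^{-2}))$, with $b$ as below. Hence the stationary current is

$$J_\ell=\frac{Z_{\ell-2}}{Z_{\ell-1}}=\frac14\Big(1+\frac b\ell\Big)+O(\ell^{-2}),\qquad b=\begin{cases}3/2&\mu>1/2,\\ 1/2&\mu=1/2.\end{cases} \tag{3}$$

Our results are governed by the number

$$\delta=1-b/v. \tag{4}$$

## 3. Properties of critically loaded exclusive queues

All limits are taken as $K\to\infty$, with $\mu$ fixed and the arrival process fixed up to its speed.

### 3.1. Irregular arrivals

Let $v>b$, so that $0<\delta<1$. Consider the eigenvalue problem on $[0,1]$

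$$\varphi''+\Big(a+z+\frac{\delta-1}{u}\Big)\varphi'+\Lambda\varphi=0,\qquad \varphi'(1)+\frac z2\varphi(1)=0, \tag{5}$$

where $\varphi$ is analytic at $u=0$ and $\varphi(0)=1$.

The power series for $\varphi$ is entire in $u$, $z$ and $\Lambda$, and $\varphi'(0)=0$. At $z=\Lambda=0$ we have $\varphi=1$ and $\partial_\Lambda\varphi'(1)=-e^{-a}\int_0^1u^{\delta-1}e^{au}du\ne0$. So there is a unique analytic eigenvalue $\Lambda(z)$ with $\Lambda(0)=0$.

**Theorem 1.** *Let $v>b$, fix $a\in\mathbb R$, and put $\Omega(z)=vz^2/8-v\Lambda(z)/2$. Then $c_1\to1/4$ and*

$$K^{2-k}c_k\to\Omega^{(k)}(0)\qquad(k\ge2).$$

*In particular, at $\rho=1$,*

$$\frac{c_2}{c_1}\to\frac{2v}{(1+\delta)(2+\delta)}. \tag{6}$$

The ratio of output to input variability thus takes every value between $1/3$ and $1$. The factor $1/3$ of conventional queues [1,5] appears only in the limit $v\to\infty$.

### 3.2. Regular arrivals

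**Theorem 2.** *We have $c_2/c_1\to v$ in each of the following cases:*

1. *$v\le b$ and $a$ is fixed;*
2. *$v<b$, $a$ is bounded below, and $a\le(|\delta|/2-\varepsilon)\log K$ for some $\varepsilon>0$.*

Together with (6), this shows that critical loading reduces the variability exactly when $v>b$. The constant $|\delta|/2$ is sharp, as our main result shows.

**Theorem 3.** *Let $v<b$. There is a constant $\kappa\in(0,\infty)$, depending only on $\mu$ and the arrival process, with the following property. Put*

$$w=\frac{K^\delta e^a}{a},\qquad p=\frac{\kappa w}{1+\kappa w},\qquad \gamma=\frac{v\theta}4,\qquad T_0=\frac{2\Gamma(2-\delta)}{v\kappa}\,\theta^{\delta-2}. \tag{7}$$

*Suppose that $a\ge(|\delta|/2+\varepsilon)\log K$ for some $\varepsilon>0$, and that $w$ stays bounded. Then $\lambda-c_1\sim\gamma p$, and for every $k\ge2$*

$$c_k=2\,(k-2)!\;\gamma^kT_0^{k-1}p^k\Big[(1-p)P_{k-1}'(2p-1)+o(1)\Big], \tag{8}$$

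*where $P_n$ is the Legendre polynomial of degree $n$. In particular,*

$$\frac{c_2}{c_1}\sim\frac{v\,\Gamma(2-\delta)}{\kappa}\;p^2(1-p)\Big(\frac Ka\Big)^{b/v-1}\to\infty. \tag{9}$$

The parameter $p$ is the weight of the phase with a long queue. It sweeps through $(0,1)$ in the window

$$\rho=1+\frac{(b-v)\log K+v\log\log K+O(1)}{K}.$$

In this window the Fano factor has order $(K/\log K)^{b/v-1}$, and its limiting profile peaks at $p=2/3$.

The polynomial $P'_{k-1}$ has $k-2$ simple zeros in $(-1,1)$. Therefore, **for each $k\ge3$ and all large $K$, the cumulant $c_k$ changes sign at least $k-2$ times in this window.** This proves the oscillation conjecture of [8] for exclusive queues with $\mu\ge1/2$ and $v<b$.

### 3.3. Poisson arrivals

For Poisson arrivals and $\mu=1/2$, equation (6) gives the Fano factor $8/15$.

For $\mu>1/2$ we have $\delta=-1/2$, and $\kappa$ can be computed. Arita's steady state [9] gives the length $L\ge1$ the weight

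$$\frac{\lambda^LZ_{L-1}}{\mu}\sim\frac{\mu}{\sqrt\pi(2\mu-1)^2}\,\rho^LL^{-3/2},$$

and the empty queue the weight $1$. At $\rho=1$ these weights sum to $2\mu/(2\mu-1)$. They remain stationary for finite $K$, because in each balance equation the outflow by arrival cancels the inflow from length $L+1$.

Comparing $\lambda-c_1=\lambda\mathbb P(L=K)$ with Theorem 3 yields $1/\kappa=2\sqrt\pi(2\mu-1)$. At $p=2/3$ we obtain

$$\frac{c_2}{c_1}\sim\frac{2\pi}9(2\mu-1)\sqrt{\frac{2K}{\log K}} .$$

## 4. Effective length and occupations

From now on $-C\le a\le C\log K$, which covers all three theorems. Then $|\theta|x\le C(1+\log x)$ for $1\le x\le K$. The positive constants $c$ and $C$ do not depend on $K$ or on the initial state.

A quantity is *negligible at scale $n$* if it is $O(n^{-r})$ for every $r$. An event holds *overwhelmingly* if its complement has negligible probability. We write $X\prec R$, or $X=O_\prec(R)$, if $|X|\le n^\epsilon R$ overwhelmingly for each $\epsilon>0$.

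### 4.1. A pathwise law for the outflow

Fill all sites beyond $L$, including those beyond $K$, with virtual customers who move together with the last real one. An arrival just makes one of them real. Define

$$h_t(y)=Q_t+\#\{\text{real or virtual customers at sites }1,\dots,y\},\qquad y\ge0.$$

Then $I_t=h_t(L_t)$ counts the customers initially present or admitted since. Put

$$H_t=\min_{y\ge0}\big[h_t(y)-y/2\big],\qquad W_t=I_t-H_t,\qquad x(t)=\max\{1,\min(2W_t,K)\}.$$

We call $x$ the *effective length*. The function $h$ has spatial increments $0$ or $1$ and is nondecreasing in time. Hence $H$ is nondecreasing, its minimum is attained in $[0,L]$, and

$$L\le2W\le2L,\qquad L\ge y+I-h(y)\quad\text{for all }y. \tag{10}$$

**Proposition 4.** *Start from any state, and let $x=x(0)$ and $s=x^{1.9}$. Overwhelmingly at scale $x$, for all $t\le s$,*

$$H_t-H_0=\frac t4\Big(1+\frac bx\Big)+O(x^{0.88}), \tag{11}$$

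$$x(t)=\min\Big\{x+2M_t,\;K+2\inf_{u\le t}(M_t-M_u)\Big\}+O(x^{0.91}). \tag{12}$$

The proof is in the appendix. At $t=s$ the error in (11) is smaller than the finite-size term, which has order $x^{0.9}$.

### 4.2. Increments over one step

We observe the queue at the times $t_0=0$ and $t_{j+1}=t_j+s_j$, where $x_j=x(t_j)$ and $s_j=x_j^{1.9}$. The observed states form a Markov chain. We write $\Delta$ for the increment over one step, and $x,s$ for the values at its start. Set

$$Y_t=\min(I_t,H_t+K/2)-\lambda t+\alpha_t-\alpha_0=H_t+\tfrac12x(t)-\lambda t+O(1),$$

$$m(x)=x^{\delta-1}e^{\theta x},\qquad \beta(x)=\frac v2\,\frac{m'(x)}{m(x)}=\frac12\Big(v\theta-\frac bx\Big).$$

The increments of $x$, $H$ and $Y$ are at most $C(s+\Delta A)$ in absolute value. Their moments are therefore polynomially bounded in $x$, and exceptional events contribute negligibly to expectations.

**Lemma 5.** *At scale $x$ we have $\Delta x,\Delta Y\prec x^{0.95}$, and overwhelmingly*

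$$\Delta Y-\tfrac12\Delta x=-\tfrac12\beta s+O(x^{0.88}). \tag{13}$$

*If $x\le K-K^{0.96}$, then $\mathbb E\Delta Y$ is negligible at scale $K$, and $\mathbb E\Delta x=\beta s+O(x^{0.88})$. Moreover, up to errors $O(x^{1.88})$,*

$$\mathbb E(\Delta x)^2=vs,\qquad \mathbb E\Delta x\Delta Y=vs/2,\qquad \mathbb E(\Delta Y)^2=vs/4.$$

*If $x>K-K^{0.96}$, then $\mathbb E\Delta[(K-x)^2]=vs+O(x^{1.88})$.*

*Proof.* The first two claims follow from (11) and (12).

Let $x\le K-K^{0.96}$. Overwhelmingly at scale $K$, we have $2W<K$ throughout the step. For $x\ge\sqrt K$ this follows from (12). For $x<\sqrt K$ a violation needs at least $K/3$ arrivals in time $K^{0.95}$. On this event no customer is lost and $\Delta Y=\Delta M$. The stated moments follow from (1) and (13).

Let $x>K-K^{0.96}$. By (12), $K-x(s)=\zeta_s+O(K^{0.91})$, where $\zeta$ is the Skorokhod reflection at $0$ of $K-x-2M$. Its regulator has bounded jumps and mean $O(\sqrt s)$, and increases only when $\zeta=0$. Itô's formula gives $\mathbb E\zeta_s^2=(K-x)^2+4\mathbb EM_s^2+O(\sqrt s)$. Since $\zeta_s\le2K^{0.96}$ overwhelmingly, the last claim follows. ∎

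Put $\sigma=1/100$.

**Lemma 6.** *Fix $q\in\mathbb R$. Let $g\in C^2[1,K]$ satisfy $g(K)=0$ and $|g^{(i)}(x)|\le Gx^{q-i}$ for $i=0,1,2$. Then $f(x)=\int_1^xg/m$ satisfies*

$$\mathbb E\Delta f=\frac s{m(x)}\Big[\frac v2g'(x)+O(Gx^{q-1-\sigma})\Big]. \tag{14}$$

*Proof.* For large $x$ and $|x'-x|\le2x^{0.96}$ we have

$$|f^{(i)}(x')|\le CGx^{q+1-i}(\log x)^2/m(x),\qquad i=1,2,3.$$

For arbitrary $x,x'$ the bound $CGx^{q+1-i}(x+x')^C/m(x)$ holds. This takes care of exceptional events and of bounded $x$.

If $x\le K-K^{0.96}$, expand $f$ to second order at $x$. Otherwise expand it at $K$, where $f'=0$. In both cases Lemma 5 gives

$$\mathbb E\Delta f=s\big(\tfrac v2f''+\beta f'\big)+O\big(Gx^{q+0.88}(\log x)^2/m\big).$$

Finally, $\frac v2f''+\beta f'=vg'/(2m)$. ∎

### 4.3. Occupations during a cycle

Let $\tau$ be the first time $t_j>0$ at which the state is $o$. Unless stated otherwise we start from $o$, and sums run over the steps with $t_j<\tau$. Then $Y_\tau=Q_\tau-\lambda\tau$.

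For fixed $K$ the time $\tau$ has an exponential tail. Optional stopping of the martingale formed from the eigenvector for $\omega(\xi)$ gives, for small $\xi$,

$$\mathbb E\exp\big(\xi Y_\tau-[\omega(\xi)-\lambda\xi]\tau\big)=1. \tag{15}$$

Define the occupation measure by $\nu(V)=\mathbb E\sum_js_jV(x_j)$, so that $\nu(1)=\mathbb E\tau$. We identify sets with their indicators.

**Lemma 7.** *For each $q>0$ and every initial state,*

$$\mathbb E\sum_j\frac{s_jx_j^{-1-q}}{m(x_j)}\le C_q\Big(1+\int_1^{x_0}\frac{y^{-q}}{m(y)}dy\Big). \tag{16}$$

*Starting from $o$, and with $\ell_0$ a constant,*

$$\nu(\mathbf 1_{x\le\ell}/m)\le C\ell\quad(1\le\ell\le K),\qquad \nu(\mathbf 1_{\ell\le x\le2\ell}/m)\ge c\ell\quad(\ell_0\le\ell\le K/2). \tag{17}$$

*Furthermore, at scale $K$ and for each fixed $\eta\in(0,1]$,*

$$\sum_js_j\mathbf 1_{x_j\le\ell}\prec\ell^2e^{\theta\ell},\qquad \tau\prec K^2e^a, \tag{18}$$

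$$\max_{t_j\le\tau}|H_{t_j}-t_j/4|\le C_\eta\tau/K+O_\prec\big(e^{\eta a/2}\sqrt\tau\big). \tag{19}$$

*Proof.* Take $g=x^{-q}-K^{-q}$ in Lemma 6. Then $\mathbb E\Delta f\le-csx^{-1-q}/m$ for $x$ above a constant $x_*$. Below $x_*$ we have $\mathbb E\Delta f\le C$. Since $L\le x$, there are boundedly many states below $x_*$, and a step from any of them ends in $o$ with probability at least $c$. So the expected number of such steps is bounded. Summing over the steps gives (16).

Next take $g=\ell/(\ell+x)-\ell/(\ell+K)$, with $q=0$. The increments of $f$ sum to zero over a cycle. Hence, by (16),

$$\nu\big(\ell(\ell+x)^{-2}/m\big)\le C\nu(x^{-1-\sigma}/m)\le C.$$

This is the upper bound in (17).

For the lower bound take $g=(1-x^{-\sigma/2})\psi(x/\ell)$, where $\psi$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. By (14), $\mathbb E\Delta f\ge0$ on $[x_*,\ell]$ for a suitable constant $x_*$. Thus $f_+=(f-f(x_*))_+$ has nonnegative mean increments for all $x\le\ell$. Its mean increment from $o$ is at least $c$, because any fixed number of arrivals can occur before the first service. For $x>\ell$,

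$$\mathbb E\Delta f_+\ge-C(s/m)\big(\ell^{-1}\mathbf 1_{x\le2\ell}+x^{-1-\sigma}\big).$$

By (16), the last term contributes $O(\ell^{-\sigma/2})$ over a cycle. The increments of $f_+$ sum to zero, and the lower bound follows.

Now put $\Sigma=\sum_js_jx_j^{-2}e^{-\theta x_j}$. Its terms are bounded. By (16) with $q=2-\delta$, its mean is at most $C\log K$ from every state. Expanding $\Sigma^r$ and using the Markov property gives $\mathbb E\Sigma^r\le r!(C\log K)^r$. This proves (18).

Finally, (11) gives $|\Delta H-s/4|\le Cs/x$ overwhelmingly at scale $K$ when $x\ge K^\epsilon$. For smaller $x$ the left side is overwhelmingly at most $K^{3\epsilon}$. So it is always $\prec s/x$, and the steps with $x>\eta K$ contribute at most $C_\eta\tau/K$. For the others, the Cauchy–Schwarz inequality gives $\sum_{x_j\le\eta K}s_j/x_j\le C(\tau e^{\eta a}\Sigma)^{1/2}$. This proves (19). ∎

The proof shows that each moment of $\tau$ is polynomially bounded in $K$. Exceptional events at scale $K$ can therefore be discarded in the cycle expectations below.

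**Lemma 8.** *Let $B$ be the number of customers lost before $\tau$, and let $\gamma=v\theta/4$. Up to a negligible term,*

$$\mathbb EB=\big(\gamma+O(1/K)\big)\,\nu(x>3K/4)+O\Big(\frac{1+|a|}K\Big)\,\nu(K/5\le x\le3K/4). \tag{20}$$

*The same holds from any initial state, with the corresponding occupation measure and an additional error $O(K)$.*

*Proof.* Choose $\psi$ with $\psi=0$ for $x\le K/4$, with $\psi'=1/2$ for $x\ge K/2$, and with $\psi^{(i)}=O(K^{1-i})$. By Lemma 5 and its proof, the mean increment of $Y-\psi(x)$ is

- $-\gamma s+O(s/K)$ for $x>3K/4$;
- $O((1+|a|)s/K)$ for $K/5\le x\le3K/4$;
- negligible at scale $K$ for $x<K/5$.

From $o$ we have $B=M_\tau-Y_\tau$. From any state we have $B=M_\tau-(Y_\tau-Y_0)+O(K)$. Sum the increments and use $\mathbb EM_\tau=0$. ∎

## 5. Cumulants of the departure process

### 5.1. Proof of Theorem 1

With $\varphi$ and $\Omega$ as in Section 3.1, put

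$$F(x,Y,t)=\varphi(x/K)\exp\big(zY/K-\Omega(z)t/K^2\big).$$

We regard $F$ as a power series in $z$, and all estimates refer to its coefficients. Each coefficient is a polynomial in $Y/K$ and $t/K^2$ that depends smoothly on $x/K\in[0,1]$. By (5),

$$F_t+\beta F_x+\frac v2F_{xx}+\frac v2F_{xY}+\frac v8F_{YY}=0,\qquad \Big(F_x+\frac12F_Y\Big)\Big|_{x=K}=0. \tag{21}$$

We claim that

$$\mathbb E\Delta F=O(sK^{-2}x^{-\sigma}) \tag{22}$$

up to a factor polynomial in $|Y|/K$ and $t/K^2$.

For $x\le K-K^{0.96}$ this follows from Taylor's formula, Lemma 5 and (21). Here we use that $F_x=O(x/K^2)$, because $\varphi'(0)=0$, and that $\mathbb E\Delta Y$ is negligible at scale $K$.

For larger $x$, use the variables $x$ and $Y'=Y-x/2$. In these variables (21) reads

$$F_t+\beta F_x-\tfrac12\beta F_{Y'}+\tfrac v2F_{xx}=0,\qquad F_x|_{x=K}=0.$$

Expand in $x$ at $K$ and to first order in $Y'$ and $t$. Then (13) and the last claim of Lemma 5 give (22).

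By (18) and (19), the polynomial factor is $\prec1$ throughout the cycle. By (17), applied on dyadic intervals,

$$\nu(x^{-\sigma})\le C(1+K^{\delta-\sigma})\log K,\qquad \mathbb E\tau\ge cK^\delta.$$

Sum (22) over the cycle and divide by the series $\varphi(1/K)$, whose constant term is $1$. With $\hat Y=Y_\tau/K$ and $\hat\tau=\tau/K^2$, this gives

$$\mathbb Ee^{z\hat Y-\Omega\hat\tau}=1+O(K^{-c}\,\mathbb E\hat\tau).$$

Let $D(z)=K^2\omega(z/K)-\lambda Kz-\Omega(z)=\sum_{k\ge1}D_kz^k$. Subtracting the last display from (15) yields

$$\mathbb E\big[e^{z\hat Y-\Omega\hat\tau}(e^{-D\hat\tau}-1)\big]=O(K^{-c}\,\mathbb E\hat\tau).$$

The coefficient of $z^k$ on the left is $-D_k\mathbb E\hat\tau$ plus finitely many other terms. Each of those contains some $D_i$ with $i<k$, and an expectation of $\hat\tau$ times a polynomial in $\hat Y,\hat\tau$. Such an expectation is at most $K^{o(1)}\mathbb E\hat\tau$ in absolute value. By induction $D_k=O(K^{-c+o(1)})$, which proves the convergence of all cumulants.

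For $a=0$, integrate (5) against $u^{\delta-1}e^{zu}$. This gives

$$\Lambda\int_0^1u^{\delta-1}e^{zu}\varphi\,du=\tfrac z2e^z\varphi(1).$$

Inserting $\varphi=1-\Lambda u^2/(2\delta)+O(z^2)$, we find

$$\Lambda=\frac{\delta z}2\Big(1+\frac z{\delta+1}-\frac z{2(\delta+2)}\Big)+O(z^3).$$

Hence $\Omega''(0)=v/[2(1+\delta)(2+\delta)]$, which is (6). ∎

### 5.2. Proof of Theorem 2

Differentiating (15) gives $c_1=\lambda-\mathbb EB/\mathbb E\tau$ and

$$c_2=\frac1{\mathbb E\tau}\,\mathbb E\Big(M_\tau-B+\tau\frac{\mathbb EB}{\mathbb E\tau}\Big)^2. \tag{23}$$

By the renewal-reward theorem, $\mathbb EM_\tau^2=v\lambda\mathbb E\tau$. We show that the other two terms do not contribute.

From (17) and (20),

$$\mathbb EB\le C(1+|a|)K^{\delta-1}e^a.$$

From an arbitrary state, (16) with $q=1$ bounds the mean time spent at $x\ge K/5$ by $CK^2e^a$. By Lemma 8, the mean loss from an arbitrary state is then at most $C(1+|a|)Ke^a$.

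Just after a loss the effective length is $K$. So by (11), the mean loss in the rest of the current step is $O(K)$. Applying the Markov property at each loss gives

$$\mathbb EB^2\le C(1+|a|)^2K^\delta e^{2a}.$$

In the same way, the bound on the mean of $\Sigma$ from every state gives $\mathbb E\tau^2\le CK^2e^a(\log K)\mathbb E\tau$.

After division by $\mathbb E\tau$, the second moments of the last two terms in (23) are therefore at most

$$\frac{C(1+|a|)^2K^\delta e^{2a}}{\mathbb E\tau}\qquad\text{and}\qquad\frac{C(1+|a|)^2K^{2\delta}e^{3a}\log K}{(\mathbb E\tau)^2}.$$

For $\delta<0$ both tend to zero under the stated assumptions, since $\tau\ge1$. For $\delta=0$ and fixed $a$ they tend to zero because (17) gives $\mathbb E\tau\ge c\log K$. Thus $c_1\to1/4$ and $c_2\to v/4$. ∎

### 5.3. Proof of Theorem 3

Fix a smooth nondecreasing function $\chi_1$ which equals $0$ on $[0,1/2]$, equals $1$ on $[3,\infty)$, and has positive derivative on $[1,2]$. Put $\chi_\ell(x)=\chi_1(x/\ell)$ and $\chi=\chi_{\sqrt K}$.

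The assumptions imply $w\ge K^{\delta/2+c}$. Since $xm(x)$ is log-convex, (17) gives

$$\nu\big(\sqrt K/2\le x\le3K/4\big)\le C\big(K^{\delta/2}+K^\delta e^{3a/4}\big)\log K\le K^{-c}w. \tag{24}$$

Also $\int_x^Km\sim w$, uniformly on this range of $x$.

**The lifetime of a long queue.** Apply Lemma 6 to

$$g(x)=\frac2v\chi(x)\int_x^Km,\qquad q=\frac\sigma2,\qquad G=CwK^{-\sigma/4}(\log K)^2.$$

Together with (16), this gives

$$\mathbb E\Delta f=s\big[-\chi+V+O(R)\big],\qquad V=\frac{\chi'}m\int_x^Km, \tag{25}$$

where $R=Gx^{-1-\sigma/2}/m$ satisfies $\nu(R)\le K^{-c}w$. The maximum of $f$ is

$$T:=f(K)\sim\frac{2w}v\int_0^\infty x^{1-\delta}e^{-\theta x}dx=\frac{2w}v\Gamma(2-\delta)\theta^{\delta-2}. \tag{26}$$

Thus $T=K^{2+o(1)}e^a$, and $\tau\prec T$ by (18). Moreover, $f=0$ for $x\le\sqrt K/2$, and $f=T(1+O(K^{-c}))$ for $x\ge3K/4$. With (24) this gives

$$\nu(|f-T\chi|)\le CK^{-c}T\big(w+\nu(\chi)\big). \tag{27}$$

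**The weights of the two phases.** Let $\Phi_\ell=\nu(\chi_\ell'/m)$. By (17), $c\le\Phi_\ell\le C$ for $\ell_0\le\ell\le\sqrt K$. Summing (25) over a cycle gives

$$\nu(\chi)\sim w\,\Phi_{\sqrt K}.$$

By (17) we also have $\nu(\ell\le x\le3\sqrt K)\le C\ell^\delta$. In particular $\mathbb E\tau\le C$.

For $\ell\le\ell'\le\sqrt K$, apply Lemma 6 to $g=\chi_\ell-\chi_{\ell'}$, with $q=\sigma/2$ and $G=C\ell^{-\sigma/2}$. By (16) this yields $|\Phi_\ell-\Phi_{\ell'}|\le C\ell^{-\sigma/2}$.

Since $\tau$ is tight and $\lambda\to1/4$, the cycle converges in total variation to that of the queue with $K=\infty$ and $\rho=1$. For fixed $\ell$, the time spent at $x\le3\ell$ has a bounded second moment, by (16) and the Markov property. So $\Phi_\ell$ and $\nu(1-\chi_\ell)$ converge for fixed $\ell$, to limits that do not depend on the choice of $a$.

Letting $\ell\to\infty$ and using the two uniform bounds above, we obtain $\Phi_{\sqrt K}\to\kappa_1$ and $\nu(1-\chi)\to\kappa_0$. Both limits are positive and finite. Define $\kappa=\kappa_1/\kappa_0$. Then

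$$\nu(\chi)\sim\kappa_1w,\qquad \frac{\nu(\chi)}{\mathbb E\tau}\sim p,\qquad T\sim T_0\frac p{1-p}. \tag{28}$$

**Moments of the cycle length.** Write $\bar x_t=x_j$ for $t_j\le t<t_{j+1}$, and put $E_k=\mathbb E\int_0^\tau t^k\chi(\bar x_t)\,dt$. Since $f(1)=0$, summation by parts gives, for $k\ge1$,

$$\sum_jt_{j+1}^k\,\Delta f_j+k\int_0^\tau t^{k-1}f(\bar x_t)\,dt=0.$$

The time $t_{j+1}$ is known at time $t_j$, so we may take expectations using (25). With $\tau\prec T$ and $\mathbb E\tau\le C$, the terms are as follows.

- The term $-\chi$ gives $-E_k+o(T^kw)$, because $s_j\le K^{1.9}\le K^{-c}T$.
- The remainder $R$ gives $o(T^kw)$.
- By (18) and (26), $\sum_js_jV(x_j)\prec wK^{1-\delta/2}\prec TK^{\delta/2-1}$. Also $\mathbb E\tau^k\le K^{o(1)}T^{k-1}$. So $V$ gives $o(T^kw)$.
- By (27), the integral gives $kTE_{k-1}+o(T^kw)$.

Hence $E_k=kTE_{k-1}+o(T^kw)$, and so $E_k\sim k!\,T^k\nu(\chi)$.

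By (18), the time spent where $\chi<1$ is $\prec K$. Since $Tw\ge K^2$, it follows that

$$\mathbb E\int_0^\tau t^k(1-\chi(\bar x_t))\,dt\le K^{1+o(1)}T^{k-1}=o(T^kw).$$

Therefore

$$\mathbb E\tau^n\sim n!\,T^{n-1}\nu(\chi)\qquad(n\ge2). \tag{29}$$

**Joint moments.** We have $Y_\tau+\gamma\tau=H_\tau-\tau/4+O(\theta^2\tau)$. By (19), for $n\ge2$,

$$\mathbb E|Y_\tau+\gamma\tau|^n\le C_\eta K^{-n}\mathbb E\tau^n+K^{o(1)}e^{n\eta a/2}T^{n/2-1}.$$

Compare this with $\gamma^nT^{n-1}w=K^{o(1)}e^{na/2}T^{n/2-1}w$. The first term is of smaller order because $K\gamma\to\infty$. For the second term the ratio is at most $K^{|\delta|+o(1)}e^{-(2-\eta)a}$. This tends to zero if $\eta$ is small enough in terms of $\varepsilon$.

Hölder's inequality and (29) now give

$$\mathbb E\big[\tau^iY_\tau^j\big]\sim(-\gamma)^j(i+j)!\,T^{i+j-1}\nu(\chi)\qquad(i+j\ge2). \tag{30}$$

By (20) and (24), $\mathbb EY_\tau=-\mathbb EB\sim-\gamma\nu(\chi)$. So (30) holds for $(i,j)=(0,1)$ as well, and $\lambda-c_1\sim\gamma p$.

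**The cumulants.** Put $\xi=z/(\gamma T)$ and $\Psi_K(z)=T[\omega(\xi)-\lambda\xi]$. Expand (15), multiply by $T/\mathbb E\tau$, and insert (28) and (30). As an identity of formal power series,

$$\Psi_K=p\sum_{(i,j)\ne(0,0),(1,0)}(1+o(1))\binom{i+j}i(-\Psi_K)^i(-z)^j .$$

This determines the coefficients of $\Psi_K$ recursively, each from finitely many terms. By induction they are $O(p)$. They differ by $o(p)$ from the coefficients of the series $\Psi$ obtained by deleting the $o(1)$ terms. Summing the geometric series, $\Psi$ solves

$$(1-p)\Psi+p\,\frac{z+\Psi}{1+z+\Psi}=0,\qquad\Psi(0)=0.$$

With $r=(1-p)z$ and $X=2p-1$, the solution is

$$\Psi=\frac{\sqrt{1-2Xr+r^2}-1-r}{2(1-p)}.$$

The generating function of the Legendre polynomials gives

$$\sqrt{1-2Xr+r^2}=1-Xr+(1-X^2)\sum_{k\ge2}\frac{P_{k-1}'(X)}{k(k-1)}\,r^k.$$

Hence $\Psi^{(k)}(0)=2(k-2)!\,p(1-p)^kP'_{k-1}(2p-1)$ for $k\ge2$. Finally $c_k=\gamma^kT^{k-1}\Psi_K^{(k)}(0)$, and $1-p$ is bounded away from zero. With (28) this proves (8). The case $k=2$ gives (9). ∎

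## 6. Conclusions

When walking limits the flow, the departure statistics near critical load are decided by a competition between the arrival noise and the $1/L$ correction to the capacity. For $v>b$ the cumulants keep the scaling $K^{k-2}$, with scaling functions that depend on $\delta=1-b/v$. For $v<b$ there is no reduction of the variance at critical load, and slightly above it the cumulants oscillate with far larger amplitude. Oscillating cumulants and variance reduction, which occur together in the $M/M/1/K$ queue, are thus separate phenomena.

The results support the proposal in [8] to detect interactions from departures alone. With Poisson arrivals and $\mu>1/2$, the need to walk produces a peak of height of order $\sqrt{K/\log K}$ in the Fano factor, where the $M/M/1/K$ queue has a dip.

We have not treated slow service ($\mu<1/2$), discrete-time updates, or loads beyond the coexistence window ($w\to\infty$). For $v\ge b$ we have not counted sign changes, and at $v=b$ we have determined only the mean and the variance.

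## Appendix. Outflow from an arbitrary configuration

### A.1. Comparison and fluctuation bounds

Attach independent Poisson clocks to $y=0,1,2,\dots$, with rate $\mu$ at $0$ and rate $1$ elsewhere. A ring at $y\le L-1$ acts by

$$h(0)\leftarrow h(1),\qquad h(y)\leftarrow\min\{h(y-1)+1,\,h(y+1)\}\quad(y\ge1).$$

Beyond $L-1$ the height is continued with slope $1$. Arrivals do not change $h$. A saturated queue follows the same rules with $L$ replaced by $\ell$.

**Comparison principle.** *Let two such systems use the same clocks. An inequality $h\le h'+r$, with $r$ constant, persists as long as their lengths satisfy $L\ge L'\ge1$.*

Indeed, on $[0,L'-1]$ both use the same monotone rule. Beyond that range $h'$ has the largest possible slope.

We use two published bounds for the TASEP on $\mathbb Z$.

**(F1)** In the stationary state of density $1/2$, the number $N_t$ of jumps across a bond satisfies $\mathbb E|N_t-t/4|^r\le C_r(1+t)^{r/3}$ for all $r\ge1$. This follows from the convergence of all moments in [18, Theorem 1].

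**(F2)** Let $\mathcal G(i,j)$ be the last-passage time with independent mean-one exponential weights. For $i/j$ in a compact subset of $(0,\infty)$ and $r>0$,

$$\mathbb P\big(\mathcal G(i,j)\le(\sqrt i+\sqrt j)^2-rj^{1/3}\big)\le Ce^{-cr}.$$

This combines [19, Proposition 1.4] with [20, Theorem 2].

For the TASEP started from the wedge $h_0(k)=\max(k,0)$, the event $h_n(k)\ge j$ is the event $\mathcal G(j-k,j)\le n$. So (F2) gives, overwhelmingly at scale $n$,

$$h_n(k)\le\frac{(n+k)^2}{4n}+n^{0.4}\qquad(|k|\le n/2). \tag{A1}$$

We also use finite speed of propagation. A disturbance advances by one site only when the next clock rings, so overwhelmingly it travels at most $2n$ sites in time $n$.

### A.2. The saturated queue

**Lemma 9.** *Let $h^\ell$ be the stationary saturated queue with $h^\ell_0(0)=0$. At scale $\ell$, simultaneously for $y\le\ell$ and $t\le\ell^2$,*

$$h_t^\ell(y)-y/2-J_\ell t\prec\ell^{1/2}+t^{1/2}\ell^{-1/12}. \tag{A2}$$

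*Proof.* Since $\mu\ge1/2$, we have $|V_n|\le1$ in Section 2.2. The matrices have row sums at most $2$, so every weight is at most $2^{\ell-1}$. Hence the stationary law is at most $C\ell^{3/2}$ times the uniform law on configurations.

Events that are overwhelming under the uniform initial law are therefore overwhelming in the steady state. By Hoeffding's inequality,

$$h_t^\ell(y)-h_t^\ell(0)-y/2\prec\ell^{1/2}. \tag{A3}$$

This holds for all $t\le\ell^2$ at once, by stationarity and because the total jump rate is $O(\ell)$.

By the same domination, finite speed of propagation and (F1), the flow across the middle bond during a time $t\le\ell/10$ is $t/4+O_\prec(\ell^{1/3})$. Add $O(\ell^{1/6})$ such intervals and use (A3) and (3). This gives $h_t^\ell(0)-J_\ell t\prec\ell^{1/2}$ for $t\le\ell^{7/6}$.

For a configuration $\mathcal C$, let $U(\mathcal C)=\lim_{t\to\infty}(\mathbb E_{\mathcal C}Q_t-J_\ell t)$. Then $h_t^\ell(0)-J_\ell t+U(\mathcal C_t)$ is a martingale. By comparison, $|U(\mathcal C)-U(\mathcal C')|$ is at most the largest difference between the two height profiles, both normalized to vanish at $0$. So (A3) gives $U(\mathcal C_t)-U(\mathcal C_0)\prec\ell^{1/2}$.

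The martingale increments over intervals of length $\ell^{7/6}$ thus have all $L^r$ norms at most $\ell^{1/2+o(1)}$. By Burkholder's inequality, the sum of $k$ of them is $\prec(k\ell)^{1/2}$. This proves (A2) at each fixed time. A union bound over integer times and the monotonicity of $h$ in time complete the proof. ∎

### A.3. Proof of Proposition 4

We may assume that $x$ is large. Subtract a constant from $h$ so that $H_0=0$. Then $I_0\ge x/2$, with equality if $x<K$. Put

$$n=\lfloor x^{5/6}\rfloor,\quad t_*=n\lceil2x^{1/3}\rceil,\quad \ell_-=\lfloor x-x^{0.96}\rfloor,\quad \ell_+=\min\{K,\lceil x+x^{0.96}\rceil\}.$$

All statements below hold overwhelmingly at scale $x$. For $t\le s$, the right side of (A2) is $O(x^{0.867})$. Also $J_{\ell_\pm}t=(1+b/x)t/4+O(x^{0.86})$ and $|\lambda-1/4|\,t\prec\sqrt t$.

**Step 1: lower bounds until the queue empties.** Initially $h_0(y)\ge y/2$, so $h_0\ge h_0^{\ell_+}-O_\prec(\sqrt x)$. As long as $1\le L\le\ell_+$, comparison and (A2) give

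$$H_t\ge J_{\ell_+}t-O_\prec\big(x^{1/2}+t^{1/2}x^{-1/12}\big). \tag{A4}$$

If $\ell_+<K$, then (10) gives $L_t\le2(I_0+A_t-H_t)\le x+O_\prec(x^{0.95})$. Hence $L$ does not exceed $\ell_+$, and (A4) holds up to time $s$ or until the queue empties.

Over the same period,

$$I_t\ge x/2+t/4-O_\prec(\sqrt x+\sqrt t). \tag{A5}$$

This is clear if no customer has been lost. Otherwise let $u$ be the last loss time before $t$. Then $I_u=h_u(K)\ge H_u+x/2$ and $I_t=I_u+A_t-A_u$, so (A4) gives (A5).

**Step 2: the profile becomes flat.** Define the excess height $e(u,y)=h_u(y)-y/2-u/4$.

At any time $u$, the profile lies below the wedge $h_u(y)+\max(\,\cdot-y,0)$. Use (A1), monotonicity and finite speed of propagation, and note that $L$ decreases at rate at most $1$ while $L\ge2$. We obtain the following, simultaneously for all integers $u\le t_*$, $10n\le y\le x$ and $|k|\le n/2$. If $L_u\ge y+20n$, then $L\ge y+10n$ throughout $[u,u+n]$, and

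$$e(u+n,y+k)\le e(u,y)+\frac{k^2}{4n}+n^{0.4}. \tag{A6}$$

By (10) and (A5), the hypothesis on $L_u$ holds whenever the queue has not yet emptied and

$$e(u,y)\le(x-y)/2-21n. \tag{A7}$$

We next find a starting point $(u_0,y_0)$, with $u_0\in\{0,100n\}$ and $10n\le y_0\le x$, such that

$$e(u_0,y_0)\le150n,\qquad e(u_0,y_0)\le(x-y_0)/2-25n. \tag{A8}$$

Let $y_*\le L_0\le x$ attain the minimum in $H_0$, so that $h_0(y_*)=y_*/2$.

- If $y_*<300n$, take $(u_0,y_0)=(0,300n)$. Then $h_0(y_0)\le300n$, which gives (A8).
- Otherwise take $(u_0,y_0)=(100n,\,y_*-200n)$. Since $L_0\ge x/2$, the length stays above $1$ until time $u_0$. The first real or virtual customer behind $y_*$ then moves at rate at most $1$, so by at most $200n$ sites. Thus $h_{u_0}(y_0)\le y_*/2$, which gives (A8).

Fix a target $y\in[10n,\,x-400n]$. Move monotonically from $y_0$ to $y$ in steps $|k|\le x^{2/3}$, each of duration $n$. Then continue with $k=0$ until time $t_*$. The total increase of $e$ allowed by (A6) is at most

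$$\lceil2x^{1/3}\rceil\big(x^{4/3}/(4n)+n^{0.4}\big)\le n.$$

Each intermediate position is at most $y_0$ or at most $x-400n$. In the first case the second bound in (A8) gives (A7), and in the second case the first bound does. By induction, (A6) applies at every step and the queue does not empty.

Since $h$ has increments $0$ or $1$, the resulting bound extends to the remaining sites:

$$h_{t_*}(y)\le y/2+t_*/4+Cn\qquad(0\le y\le x). \tag{A9}$$

The same paths and the monotonicity of $H$ give $H_t\le t/4+Cn$ for all $t\le t_*$.

**Step 3: the upper bound.** By (A9) and (A2), $h_{t_*}\le h_{t_*}^{\ell_-}+Cn$. This persists while $L\ge\ell_-$. Whenever it holds, (10), (A5) and (A2) give

$$L_t-\ell_-\ge I_t-h_t(\ell_-)\ge\tfrac12x^{0.96}-O_\prec(x^{0.95})>0.$$

So $L_{t_*}>\ell_-$, and $L$, which moves in unit steps, cannot reach $\ell_-$ by time $s$. In particular the queue does not empty. For $t_*\le t\le s$ we get

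$$H_t\le h_t(0)\le J_{\ell_-}t+O(x^{0.88}).$$

With (A4) and Step 2, this proves (11).

**Step 4: the effective length.** By (11), for $u\le t\le s$,

$$W_t-W_u\le M_t-M_u+O(x^{0.91}), \tag{A10}$$

with equality if no loss occurs in $(u,t]$. At a loss time $2W\ge K$. Take $u$ to be the last loss time, or $0$ if there is none. This gives the lower bound in (12).

If $x<K$, then (A10) with $u=0$ gives $x(t)\le x+2M_t+O(x^{0.91})$. For $x<K/2$ this proves the upper bound, because the first term in (12) is then the smaller one.

For $x\ge K/2$ it remains to show that

$$x(t)\le K+2(M_t-M_u)+O(x^{0.91})\qquad\text{for all }u\le t. \tag{A11}$$

The case $u=0$ of this bound also covers the first term of (12) when $x=K$.

Let $t_K$ be the value of $t_*$ for $x=K$. The martingale $M$ varies by $O(x^{0.6})$ over every subinterval of $[0,s]$ of length $t_K+1$. Since $x(t)\le K$, it therefore suffices to treat $u\ge t_K$. By (A10), it is enough to prove $2W_u\le K+O(x^{0.91})$ for such $u$.

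Let $u'=\lfloor u-t_K\rfloor$. If $2W_{u'}<K$, the claim follows from (A10). Otherwise restart Steps 1 and 2 at time $u'$, where the effective length is $K$. At time $u'+t_K$, (A4) and (A9) give

$$I\le h(K)\le H+K/2+O(K^{5/6}).$$

Then (A10) carries this bound to time $u$. A union bound over the integers $u'$ proves (A11), and hence (12). ∎
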